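\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill QED\par\medskip}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Nx}{{\circ}}
\newcommand{\Pv}{{\bullet}}
\newcommand{\DF}{\lozenge}
\newcommand{\BF}{\square}
\newcommand{\DP}{\blacklozenge}
\newcommand{\BP}{\blacksquare}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Rl}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}
\newcommand{\Ini}{\mathsf{I}}
\newcommand{\Fin}{\mathsf{F}}
\newcommand{\at}[1]{\mathit{#1}}
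\newcommand{\tuple}[1]{\langle #1\rangle}

\title{The Cost of Eliminating Time Bounds\\ from Normal Metric Logic Programs on Finite Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar, Di\'eguez, Schaub and Schuhmann translate metric into temporal answer set programs with an overhead linear in the largest time bound~$k$.
We determine how far this can be reduced when source and target are normal (non-disjunctive) programs, traces are finite, and metric operators carry upper bounds only.
For programs of any fixed, sufficiently large size, the optimal worst-case size of a strongly faithful translation is $\Theta(k)$.
If only the stable models must be preserved, up to auxiliary atoms, it is $\Theta(k/\log k)$.
The latter drops to $\Theta(\log k/\log\log k)$ when the bounded operators outside negation all point in the same temporal direction.
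The same restriction lowers the complexity of stable model existence, with bounds in binary, from \textsc{ExpSpace}-complete to \textsc{PSpace}-complete.
The size bounds need no complexity-theoretic assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Descriptions of dynamic domains are full of deadlines and durations, and the numbers involved grow as the unit of time shrinks.
Metric Equilibrium Logic, introduced by Cabalar et al.~\cite{cdss20}, lets Answer Set Programming (ASP) state such numbers directly.
For instance, a staircase light that stays on for $k$ steps once its button is pressed is described by
\begin{equation}\label{ex:light}
  \BF(\DP_k\,\at{press}\to\at{light}),
\end{equation}
where $\DP_k$ reads ``at one of the last $k$ time points''.
To use a temporal ASP solver, one has to remove the number~$k$.
The language-extending translation of~\cite{cdss20} does so with one auxiliary atom for each member of the closure of a formula~$\varphi$, which has up to $2k|\varphi|$ members.
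This is exponential in the number of digits of~$k$.
In classical logic the blow-up is easily avoided, since a binary counter can record the time elapsed since the last press.
Under stable models, one must also record what justifies what.

In this paper, we determine the price of this extra requirement for normal programs whose translations are again normal.
We work on finite traces with the primitive operators of~\cite{cdss20}, which have an upper time bound and no lower one.
Table~\ref{tab:results} shows the results.
A program is \emph{one-way} if its bounded operators outside negation are all past operators or all future operators.
Its one-step and unbounded operators are unrestricted.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Normal programs & Strongly faithful & Faithful & Stable model existence\\\hline
one-way & $\Theta(k)$ & $\Theta(\log k/\log\log k)$ & \textsc{PSpace}-complete\\\hline
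all & $\Theta(k)$ & $\Theta(k/\log k)$ & \textsc{ExpSpace}-complete\\\hline
\end{tabular}
\caption{The middle columns give the worst-case size of a smallest normal temporal translation, for programs of a fixed, sufficiently large size with bounds at most~$k$. Each atom counts as one symbol. In the last column, the program is the input and bounds are in binary.}
\label{tab:results}
\end{table}

Thus the closure bound is optimal, for normal targets, if the translation has to work in every context, as the one of~\cite{cdss20} does.
Otherwise it can be improved by a factor of order $\log k$, and in general by no more.
Any one bounded past operator together with any one bounded future operator suffices for the lower bounds in the second row.

\section{Normal Metric Programs}\label{sec:programs}

We recall the logic of~\cite{cdss20}.
\emph{Metric formulas} are built from atoms and $\bot$ by $\wedge,\vee,\to$, the future operators $\Nx,\Un_n,\Rl_n$ (next, until, release) and the past operators $\Pv,\Si_n,\Tr_n$ (previous, since, trigger).
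The subscript is either a \emph{numeral} $n\ge1$, in which case the operator is \emph{bounded}, or it is omitted and read as~$\infty$.
We abbreviate $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\Ini=\neg\Pv\top$, $\Fin=\neg\Nx\top$, and
\[
\DF_n\varphi=\top\Un_n\varphi,\qquad \BF_n\varphi=\bot\Rl_n\varphi,\qquad
\DP_n\varphi=\top\Si_n\varphi,\qquad \BP_n\varphi=\bot\Tr_n\varphi .
\]
We call $\DF,\DP$ \emph{diamonds} and $\BF,\BP$ \emph{boxes}.

A \emph{trace} $\bT=(T_t)_{0\le t<\lambda}$ is a finite nonempty sequence of sets of atoms.
We also regard it as the set of its \emph{instances} $(a,t)$ with $a\in T_t$.
Formulas are evaluated at a time $t$ in a pair $\tuple{\bH,\bT}$ of traces of the same length with $\bH\subseteq\bT$:
\begin{enumerate}
\item an atom $a$ holds iff $a\in H_t$, and $\bot,\wedge,\vee$ are as usual;
\item $\varphi\to\psi$ holds iff, in each of $\tuple{\bH,\bT}$ and $\tuple{\bT,\bT}$, $\varphi$ fails at $t$ or $\psi$ holds at $t$;
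\item $\Nx\varphi$ holds iff $t+1<\lambda$ and $\varphi$ holds at $t+1$;
\item $\varphi\Un_n\psi$ holds iff, for some $0\le j<\min(n,\lambda-t)$, $\psi$ holds at $t+j$ and $\varphi$ holds throughout $[t,t+j)$;
\item $\varphi\Rl_n\psi$ holds iff, for all $0\le j<\min(n,\lambda-t)$, $\psi$ holds at $t+j$ or $\varphi$ holds somewhere in $[t,t+j)$.
\end{enumerate}
The past operators are the mirror images of the future ones.
A pair is a \emph{model} of a theory $\Gamma$ if all formulas of $\Gamma$ hold at time~$0$, and $\bT$ is a model if $\tuple{\bT,\bT}$ is.
A model $\bT$ is \emph{stable} if no $\tuple{\bH,\bT}$ with $\bH\subsetneq\bT$ is a model.
We write $\SM(\Gamma)$ for the set of stable models of all finite lengths.

\begin{definition}[Normal program]
A \emph{body} is built from atoms, $\bot$, and negations $\neg\psi$ of arbitrary formulas by $\wedge$, $\vee$ and temporal operators.
A \emph{rule} $h\leftarrow\beta$ is a formula $\BF(\beta\to h)$, where $\beta$ is a body and $h$ is an atom or~$\bot$.
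A \emph{(normal) program} is a finite set of rules.
It is \emph{temporal} if it contains no numeral.
An occurrence of a bounded operator is \emph{active} if it is outside every negation.
A program is \emph{one-way} if its active operators are all future or all past operators.
\end{definition}

The \emph{size} $|P|$ is the number of occurrences of atoms and connectives in~$P$.
Throughout, $k\ge4$ is an upper bound on the numerals and logarithms are binary.
An atom $a$ is \emph{guessed} by the rule $a\leftarrow\neg\neg a$.
Our example~\eqref{ex:light} is the one-way program $\at{light}\leftarrow\DP_k\,\at{press}$.
It remains one-way if we add $\bot\leftarrow\at{light}\wedge\neg\DF_k\,\at{check}$, but not if we add $\at{preheat}\leftarrow\DF_k\,\at{light}$.

By persistence~\cite{cdss20}, $\neg\psi$ holds in $\tuple{\bH,\bT}$ iff $\psi$ fails in $\tuple{\bT,\bT}$.
Once $\bT$ is fixed, we can therefore evaluate a body \emph{on} any set of instances, reading negations in~$\bT$, and its value is monotone in that set.
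A set is \emph{closed} if it contains $(a,t)$ whenever the body of a rule with head $a$ holds on it at~$t$.
Then $\tuple{\bH,\bT}$ is a model iff $\bT$ is a model and $\bH$ is closed.
So a model $\bT$ is stable iff it is the least closed set.
As for ordinary programs~\cite{fages94}, this means that $\bT$ has a \emph{derivation}: a linear order on $\bT$ such that each $(a,t)$ is the head of a rule whose body holds at $t$ on the earlier instances.

\begin{definition}[Translation]
Let $P$ be a program with set of atoms~$\A$, and let $|_\A$ denote restriction to~$\A$.
A program $Q$ is \emph{faithful} to $P$ if $\SM(Q)|_\A=\SM(P)$.
It is \emph{strongly faithful} if $\SM(Q\cup\Gamma)|_\A=\SM(P\cup\Gamma)$ for every metric theory $\Gamma$ over~$\A$.
If $Q$ is also temporal, it is a (strongly) faithful \emph{translation} of~$P$.
\end{definition}

A translation has to work for all lengths at once, but it need not preserve the number of stable models.

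A rule is \emph{local} if the only temporal operators in its body are unnested occurrences of $\Nx$ and~$\Pv$.
For atoms $a,b$, a numeral $n$ and $M\in\{\DF,\BF,\DP,\BP\}$, we call $b\leftarrow M_na$ a \emph{window rule} and $\bot\leftarrow\neg(b\leftrightarrow M_na)$ a \emph{window constraint}.
A program is \emph{flat} if it has only these three kinds of rules.
The next result adapts the translation of~\cite{cdss20} so that normal programs stay normal.

\begin{proposition}\label{prop:flat}
Every program $P$ has a strongly faithful flat program of size $O(|P|)$, which is one-way if $P$ is one-way, has no window rules if $P$ has no active operators, and is local if $P$ is temporal.
Moreover, $P$ has a strongly faithful local translation of size $O(k|P|)$.
\end{proposition}

\section{Metric and Temporal Programs}\label{sec:results}

We now compare the size of a program with that of its translations.
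All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Strongly faithful translation.}
The bound $O(k|P|)$ is optimal in both parameters.

\begin{theorem}\label{thm:strong}
Let $M\in\{\DF,\BF,\DP,\BP\}$.
Every strongly faithful translation of $\{\,b_i\leftarrow M_ka_i\mid 1\le i\le m\,\}$ has size $\Omega(km)$.
This holds even if the contexts $\Gamma$ are restricted to normal temporal programs.
\end{theorem}

In example~\eqref{ex:light}, a context can derive the presses one after the other, each from the light produced by the preceding one.
The auxiliary atoms at a single time point must then pass through a strictly increasing chain of $k$ sets, which a binary counter cannot do.

\paragraph{Derivations as memory.}
For merely faithful translations, we need to know how much information a temporal program can pass from one time point to the next.
A \emph{cut} of a trace is a time $t$ with $0<t<\lambda$, thought of as lying between $t-1$ and~$t$.
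Given a derivation, the \emph{signature} of the cut lists the instances at times $t-1$ and $t$ in their order of derivation, with times taken relative to~$t$.

\begin{proposition}[Splicing]\label{prop:splice}
A local program with $N$ atoms has at most $(2N+1)^{2N}$ signatures.
If cuts $t$ and $t'$ of stable models $\bT$ and $\bT'$ have the same signature, then $T_0\cdots T_{t-1}T'_{t'}T'_{t'+1}\cdots$ is a stable model.
\end{proposition}

So $O(N\log N)$ bits cross a cut.
Conversely, a program of size $O(N)$ can use that many bits as a guessed read-only memory with random access.
Define the \emph{cost} of a set $\mathcal L$ of traces over $\A$ as the least size of a temporal program $Q$ with $\SM(Q)|_\A=\mathcal L$.
From now on, $E=2^w$ with $w\ge1$.

\begin{proposition}[Memory]\label{prop:memory}
Consider traces that are divided into intervals, called epochs, by an atom marking their first points, and in which each time point carries $q$ pairs of $w$-bit numbers.
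The set of such traces in which the pairs of each epoch form a partial function has cost $O(qE)$.
\end{proposition}

We use this memory through the following machine model.

\begin{definition}[Verifier]
Fix a constant $c$.
A \emph{word} has $cw$ bits and a \emph{table} is an array of $cE$ words.
A \emph{verifier} is a deterministic machine with $c$ one-word registers.
In one step, it reads a word from a table and updates its registers by a Boolean circuit of size at most~$cE$.

A trace of length at least $E$ over at most $c$ atoms is divided into \emph{blocks} $B_1,\dots,B_m$ of length~$E$, except that the last has length in $[E,2E)$.
On block $B_j$, the verifier can read a fixed table, three tables $Z_{j-1},Y_j,Z_j$, and a table that describes the trace on $B_j$ and on the adjacent time points, if these exist.
The trace is \emph{accepted} if, for some choice of all tables $Y_j$ and $Z_j$, the verifier accepts every block within $cE$ steps.
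\end{definition}

Any fixed polynomial in $w$ is $O(E)$, so one step can perform any fixed polynomial-time operation on words.

\begin{proposition}\label{prop:verifier}
The set of traces accepted by a verifier has cost $O(E)$, with a constant depending only on~$c$.
\end{proposition}

A first application improves slightly on binary counters.

\begin{proposition}\label{prop:timer}
The set of traces over $\{a,b\}$ that satisfy a window constraint on $a,b$ with numeral at most $k$ has cost $O(\log k/\log\log k)$.
\end{proposition}

\paragraph{Faithful translation of one-way programs.}
Proposition~\ref{prop:timer} takes care of the bounded operators under negation.
In a one-way program, all others can be moved there.
The reason is that a suitably chosen derivation returns across each cut only $O(|P|)$ times, however large $k$ is.

\begin{theorem}\label{thm:oneway}
Every one-way program $P$ has a faithful translation of size $O(|P|^2\log k/\log\log k)$, computable in time polynomial in $|P|$ and $\log k$.
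Every faithful translation of the one-way program $\{\bot\leftarrow\neg\DF_k\Fin\}$ has size $\Omega(\log k/\log\log k)$.
\end{theorem}

\paragraph{Faithful translation of arbitrary programs.}
With active operators in both directions, a derivation can be forced to cross a cut about $k$ times, and each crossing can carry a letter.
We exploit this to compare two words of length $d=k-1$ over an alphabet~$\Sigma$.

A \emph{cell} consists of $d$ consecutive time points, with \emph{offsets} $1,\dots,d$, and carries one letter.
A \emph{row} consists of $d$ consecutive cells.
A \emph{segment} consists of a left row followed by a right row.
Let the atoms $e_0$ and $e_1$ hold on the even and the odd cells, respectively.
According to which past operator is available, let $\Phi(r)$ be one of
\[
\bigvee_{i=0,1}\bigl(\neg e_i\wedge\DP_k(r\wedge e_i)\bigr)
\qquad\text{and}\qquad
\bigvee_{i=0,1}\bigl(\neg e_i\wedge\BP_k(r\vee\neg e_i)\bigr).
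\]
Define $\Psi(l)$ in the same way with $\DF_k$ or $\BF_k$.
For $\DP$ and $\BF$, \emph{lane} $p$ of a cell is its offset~$p$.
For $\BP$ and $\DF$, it is offset $d+1-p$.
The atoms $r_\sigma$ below travel to the right on the lanes of the chosen past operator, and $l$ travels to the left on those of the chosen future operator.

Besides $e_0,e_1$, we use the following \emph{markers}.
The atoms $\at{beg}$ and $\at{end}$ hold at the first and last point of a cell, and $\sigma\in\Sigma$ holds on the cells carrying that letter.
The atoms $\at{left}$ and $\at{right}$ hold on the two rows of a segment.
The atoms $\at{pre}$ and $\at{suc}$ hold on all cells of a segment but its first and its last, respectively.
In the $p$-th cell of either row, $u$ holds on lanes $1,\dots,p$ of the past operator.
In that cell, $v$ holds on lanes $1,\dots,p-1$ of the future operator in a left row, and on lanes $1,\dots,p$ in a right row.

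The body $\mathrm{All}(\beta)=(\at{beg}\Tr\beta)\wedge(\at{end}\Rl\beta)$ says that $\beta$ holds throughout the current cell.
The program $\mathrm{Eq}_k$ guesses the markers and has the following rules, for $\sigma\in\Sigma$:
\begin{align}
r_\sigma&\leftarrow\at{pre}\wedge\Phi(r_\sigma) &
l&\leftarrow\at{suc}\wedge\Psi(l)\label{eq:move}\\
r_\sigma&\leftarrow\at{left}\wedge\sigma\wedge u\wedge\mathrm{All}(l\vee\neg v) &
l&\leftarrow\at{right}\wedge\sigma\wedge v\wedge\mathrm{All}(r_\sigma\vee\neg u)\label{eq:turn}\\
\bot&\leftarrow\at{right}\wedge\neg\at{suc}\wedge\neg l\label{eq:goal}
\end{align}
Its size is $O(|\Sigma|)$.
The $p$-th left cell sends its letter once the first $p-1$ letters are acknowledged, and the $p$-th right cell acknowledges it if it has the same letter.

\begin{proposition}\label{prop:eq}
A trace of markers that describes disjoint segments as above extends to a stable model of $\mathrm{Eq}_k$ iff the two rows of each segment spell the same word.
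\end{proposition}

Together with Proposition~\ref{prop:splice}, this gives a lower bound, which a verifier can match.

\begin{theorem}\label{thm:twoway}
\leavevmode
\begin{enumerate}
\item Choose one of $\DP,\BP$ and one of $\DF,\BF$.
For all $m\ge1$ and $k\ge4$, there is a program of size $O(m)$, whose only bounded operators are the chosen two with numeral~$k$, such that all its faithful translations have size $\Omega(km/\log(km))$.
\item For every $s$, there is a constant $c_s$ such that every program of size at most $s$ with numerals at most $k$ has a faithful translation of size at most $c_s\,k/\log k$.
\end{enumerate}
\end{theorem}

The same distinction governs the complexity of reasoning.

\begin{theorem}\label{thm:complexity}
Let $\mathcal O\subseteq\{\mathsf U,\mathsf R,\mathsf S,\mathsf T\}$.
Consider normal programs with binary numerals whose active operators belong to~$\mathcal O$.
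Deciding whether such a program has a finite stable model is \textsc{PSpace}-complete if $\mathcal O\subseteq\{\mathsf U,\mathsf R\}$ or $\mathcal O\subseteq\{\mathsf S,\mathsf T\}$, and \textsc{ExpSpace}-complete otherwise.
\end{theorem}

\section{Discussion}\label{sec:discussion}

We have determined, up to constant factors, how the worst-case size of a normal temporal translation depends on the time bounds of a normal metric program of fixed size.
The closest earlier result is the closure bound of Cabalar et al.~\cite{cdss20}.
Their logic was later extended to timed traces~\cite{becker24}.
In that setting, Di\'eguez et al.~\cite{dieguez26} translate formulas into programs by means of a closure of size at most $2(k^2+1)|\varphi|$.
Becker et al.~\cite{becker26} avoid the dependence on the bounds by using difference constraints, with a translation for each given trace length.
We are not aware of earlier lower bounds for normal translations, or of normal translations that are sublinear in $k$ and independent of the trace length.

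That a derivation order on $N$ atoms holds $\Theta(N\log N)$ bits is an idea from Hecher's work on treewidth~\cite{hecher22}.
In~\cite{hecher23}, he uses it to reduce satisfiability at treewidth $k$ to normal ASP at treewidth $O(k/\log k)$.
That reduction lists the orderings one by one, so it is exponential in the width.
Proposition~\ref{prop:memory} uses the same idea, but accesses the order with a linear number of rules.
Proposition~\ref{prop:splice} and its applications are crossing-sequence and fooling-set arguments~\cite{shepherdson59,birget92}.
The verifier for Theorem~\ref{thm:twoway} borrows rank tables~\cite{jacobson89} and the prefix-suffix method for sliding extrema~\cite{vanherk92}.

In classical metric logic, restricting to one-sided time bounds lowers complexity from \textsc{ExpSpace} to \textsc{PSpace}~\cite{afh96}.
Theorem~\ref{thm:complexity} shows that positive recursion undoes this gain as soon as active operators of both directions are allowed.
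Related complexity results are known for Temporal Equilibrium Logic with arbitrary formulas~\cite{bozzelli15}, for bidirectional programs with function symbols~\cite{eiter09}, and for metric Datalog with and without negation~\cite{brandt18,walega21}.
The Datalog languages admit punctual intervals, which compare distant time points directly.
Their forward-propagating fragment resembles our one-way programs, but restricts the direction of all rules.

Several questions remain open.
For faithful translations, our bounds match in $k$, but not jointly in $k$ and~$|P|$.
Our lower bounds rely on the target being normal and say nothing about disjunctive targets.
We have not treated infinite traces or operators with lower time bounds.
Finally, the constants in Proposition~\ref{prop:verifier} are large.
An implementation of Theorem~\ref{thm:oneway} would rather use binary counters, which give size $O(|P|^2\log k)$.

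\appendix
\section{Proofs}\label{sec:proofs}

We use two facts repeatedly.
First, swapping past and future operators in all bodies reverses the stable models of a program.
Second, two finite linear orders that agree on the intersection of their domains extend to a linear order on the union.
By iteration, we can \emph{amalgamate} a sequence of linear orders if consecutive ones agree and each element belongs to an interval of the sequence.

\begin{proofof}{Proposition~\ref{prop:flat}}
By considering the first time at which $\psi$ holds, respectively fails, we obtain the equivalences
\[
\varphi\Un_n\psi\equiv(\varphi\Un\psi)\wedge\DF_n\psi,\qquad
\varphi\Rl_n\psi\equiv(\varphi\Rl\psi)\vee\BF_n\psi
\]
and their mirror images.
Apply them once to each bounded operator, sharing the two copies of~$\psi$.
Give each compound subformula $\mu$ of a body a fresh label $L_\mu$, with separate labels inside and outside negations.
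Atoms and $\bot$ are their own labels.
Let $\at{df}(\mu)$ be the main connective of $\mu$ applied to the labels of its arguments, where $M_n$ counts as a unary connective.
The exceptions are
\[
\at{df}(\varphi\Un\psi)=L_\psi\vee(L_\varphi\wedge\Nx L_\mu),\qquad
\at{df}(\varphi\Rl\psi)=L_\psi\wedge(L_\varphi\vee\Fin\vee\Nx L_\mu)
\]
and their mirror images.
Inside a negation, guess $L_\mu$ and add $\bot\leftarrow\neg(L_\mu\leftrightarrow\at{df}(\mu))$.
Outside, add $L_\mu\leftarrow\at{df}(\mu)$.
Replace each rule $h\leftarrow\beta$ by $h\leftarrow L_\beta$.
The resulting program $Q$ has the stated form and size.

On a finite trace, these definitions are well founded, by induction on $\mu$ and then on the distance to the relevant end of the trace.
For $\bT$ over $\A$, let $\bT^*$ give every label the truth value of its formula in~$\bT$.
A stable model of $Q\cup\Gamma$ has the form~$\bT^*$: the constraints fix the inner labels and minimality fixes the outer ones.
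Relative to $\bT^*$, a closed set with restriction $\bH$ contains the inner labels of $\bT^*$ and the outer labels whose formulas hold in $\tuple{\bH,\bT}$.
If $\tuple{\bH,\bT}$ is a model of $P$, then adding just these labels to $\bH$ gives a model of~$Q$.
Thus $\tuple{\bH,\bT}$ is a model of $P$ iff it is the restriction of a model $\tuple{\bH',\bT^*}$ of $Q$, and $\bH=\bT$ forces $\bH'=\bT^*$.
Hence $\bT\in\SM(P\cup\Gamma)$ iff $\bT^*\in\SM(Q\cup\Gamma)$.

For the last claim, also label $M_i\psi$ for all $i<n$.
Put $\at{df}(M_1\psi)=L_\psi$ and, for $i>1$,
$\at{df}(\DF_i\psi)=L_\psi\vee\Nx L_{\DF_{i-1}\psi}$ and
$\at{df}(\BF_i\psi)=L_\psi\wedge(\Fin\vee\Nx L_{\BF_{i-1}\psi})$, and likewise for the past.
The same argument applies.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:strong}}
Call the program $P$.
By symmetry, let $M$ be a past operator.
By Proposition~\ref{prop:flat}, it suffices to show that at least $r=m(k-1)$ atoms occur in any local translation $Q$ that is strongly faithful for the stated contexts.

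Let $\bT$ be the trace of length $2k-1$ in which all atoms of $P$ hold everywhere.
Enumerate the pairs $\bigl((a_i,t),(b_i,t+k-1)\bigr)$ with $1\le t<k$ as $(x_1,y_1),\dots,(x_r,y_r)$.
They are ordered first by $i$, and then by increasing $t$ if $M=\DP$ and by decreasing $t$ if $M=\BP$.
Let $X_0=\emptyset$ if $M=\DP$, and let $X_0$ consist of all $(a_i,t)$ with $t\ge k$ if $M=\BP$.
Put $X_j=X_0\cup\{x_1,\dots,x_j\}$.
Then $P$ derives $y_{j'}$ from $X_j$ iff $j'\le j$.

Temporal rules can address single instances, since $\Pv^t\Ini$ holds only at time $t$ and $\DP\DF(a\wedge\Pv^t\Ini)$ tests $(a,t)$ from anywhere.
Let $\Gamma$ assert $X_1$, derive $x_{j+1}$ from $y_j$ for $j<r$, and derive all of $\bT$ from~$y_r$.
Then $\bT\in\SM(P\cup\Gamma)$, so some $\bT'\in\SM(Q\cup\Gamma)$ restricts to~$\bT$.
Let $C(X)$ be the least superset of $X$ that is closed under $Q$ relative to~$\bT'$.
Since $C(\bT)$ is also closed under $\Gamma$, it equals~$\bT'$.
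Put $D_j=C(X_j)$.

First, $y_{j'}\notin D_j$ for $j'>j$.
Otherwise, let $\Gamma'$ assert $X_j$ and derive all of $\bT$ from~$y_{j'}$.
Then $\bT'\in\SM(Q\cup\Gamma')$ but $\bT\notin\SM(P\cup\Gamma')$, a contradiction.
Second, $y_j\in D_j$ for $j\ge1$.
Otherwise, by the first point, $D_j$ would be a proper subset of $\bT'$ closed under $Q\cup\Gamma$.

So $D_0\subseteq\dots\subseteq D_r$ have pairwise different parts at times $\ge k$.
Since $Q$ is local, this part of $D_j$ is determined by the atoms of $Q$ that $D_j$ contains at time $k-1$.
Indeed, given these atoms, it is the least set that contains $X_0$ and is closed under the rules applied at times $\ge k$.
The sets of atoms at time $k-1$ therefore form a strictly increasing chain of $r+1$ sets.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:splice}}
A signature is a sequence of at most $2N$ elements of a set of size~$2N$, which gives the count.
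In the spliced trace, each time point before $t$ has the same neighborhood as in~$\bT$, and each other time point has the same neighborhood as its counterpart in~$\bT'$.
So the spliced trace is a model.
Amalgamate the derivation of $\bT$ on the times $\le t$ with the shifted derivation of $\bT'$ on the times $\ge t'-1$.
Every instance is still preceded by the neighboring instances that preceded it in the model from which it was taken.
Hence the result is a derivation.
\end{proofof}

\begin{lemma}\label{lem:cost}
Projection does not increase cost.
A union or intersection of sets of traces has cost linear in the sum of their costs and alphabet sizes, where an intersection constrains each alphabet separately.
Requiring a Boolean circuit to accept at every time $t$, with inputs $\Ini$, $\Fin$ and the atoms at $t-1,t,t+1$, has cost linear in the size of the circuit and the alphabet.
\end{lemma}
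\begin{proofof}{Lemma~\ref{lem:cost}}
Projection is immediate.
For an intersection, rename the programs apart and add constraints equating the copies of each shared atom.
For a union, guess flags that are constant along the trace and select one program, and add its flag to the body of each of its rules.
For a circuit, guess the inputs and gate values and check each gate by a constraint.
\end{proofof}

We use Lemma~\ref{lem:cost} below without further mention.

\begin{proofof}{Proposition~\ref{prop:memory}}
Associate with each epoch a directed graph on the vertices $r_0,\dots,r_E$ and $c_0,\dots,c_{E-1}$.
It has the fixed edges $r_j\to r_{j+1}$, and each pair $(i,j)$ of the epoch contributes the edges $r_j\to c_i$ and $c_i\to r_{j+1}$.
Pairs $(i,j)$ and $(i,j')$ with $j<j'$ give a cycle through $c_i,r_{j+1},\dots,r_{j'}$.
If the pairs form a partial function $f$, then placing each $c_i$ with $f(i)$ defined between $r_{f(i)}$ and $r_{f(i)+1}$ gives a topological order.
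It thus suffices to test acyclicity.

Each time point contributes $2q$ edges.
Guess the input, including the atom $\at{new}$ that starts an epoch.
Also guess atoms $\at{src}_{e,z}$ and $\at{tgt}_{e,z}$, which say that the $e$-th current edge has source or target~$z$.
These are checked by binary-to-unary decoders of total size $O(qE)$.
Let $\pi_z=r_{j-1}$ if $z=r_j$ with $j\ge1$, and $\pi_z=\top$ otherwise.
For all vertices $z$ and all $e\le2q$, add
\begin{align*}
\at{ok}_e&\leftarrow\at{src}_{e,z}\wedge z, &
z'&\leftarrow\textstyle\bigwedge_{e\le 2q}(\neg\at{tgt}_{e,z}\vee\at{ok}_e)\wedge(\Fin\vee\Nx\at{new}\vee\Nx z'),\\
\bot&\leftarrow\neg z, &
z&\leftarrow(\at{new}\wedge z'\wedge\pi_z)\vee(\neg\at{new}\wedge\Pv z).
\end{align*}
These rules have size $O(qE)$.
Within an epoch, $z$ must first be derived at the initial point, and it then spreads to all points.
To derive it initially, we need $\pi_z$, and $z'$ must travel backwards through the whole epoch.
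This is possible exactly when the source of each contributed edge into $z$ has been derived at the time of that edge.
So $z$ can be derived precisely after all its predecessors in the graph.
All vertices are derived, as the constraints demand, iff the graph is acyclic.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:verifier}}
A counter with $w+1$ bits and a guessed flag for the last block mark the blocks and check their lengths.
Each of the first $E$ time points of a block simulates $c$ steps.
The registers and the answers to reads are guessed, and circuits of size $O(E)$ check initialization, updates and acceptance.

It remains to ensure that the answers come from tables.
A table splits into $c^2$ functions on $w$-bit numbers, and we apply Proposition~\ref{prop:memory} to each, with constant~$q$.
Unused pairs are guessed freely.
For the tables $Y_j$, the epochs are the blocks.
For the tables $Z_j$ with even $j$, the epochs are the sets $B_j\cup B_{j+1}$, where nonexistent blocks are empty.
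Odd $j$ are treated likewise.
The table describing the trace is handled like $Y_j$, and at each time point additional reads compare its entry with the actual trace.
For the fixed table, decode address and answer into unary and check $O(E)$ implications.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:timer}}
By reversing time and complementing $a$ and $b$, it suffices to check $b\leftrightarrow\DP_na$.
Choose the least $E=2^w$ with $E^E>k$, so that $E=O(\log k/\log\log k)$.
If $n\le2E$, use Proposition~\ref{prop:flat}.
Assume $n>2E$.
Traces shorter than $E$ are recognized by a counter, and on them $\DP_n$ agrees with~$\DP$.

For the other traces we give a verifier.
For a block boundary $p$, put $\rho(p)=\max(0,o+n-p)$, where $o$ is the last time before $p$ at which $a$ holds.
Put $\rho(p)=0$ if there is no such time.
For $t$ in a block $[p,p')$, the formula $\DP_na$ holds at $t$ iff $a$ holds somewhere in $[p,t]$ or $t-p<\rho(p)$.
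If $a$ holds in the block, last at time $o$, then $\rho(p')=n-(p'-o)$.
Otherwise $\rho(p')=\max(0,\rho(p)-(p'-p))$.

The tables $Z_j$ hold the values of $\rho$, and the fixed table holds $n$, each as $E$ digits in base~$E$.
The verifier checks that $\rho(0)=0$ in the first block, computes $\min(\rho(p),2E)$, checks $b$ at each time, and checks the subtraction digit by digit.
This takes $O(E)$ steps.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:oneway}}
\emph{Lower bound.}
The program has a stable model of length $\lambda$ iff $\lambda\le k$.
By Proposition~\ref{prop:flat}, it suffices to consider a local translation, say with $N$ atoms.
Take a stable model of length $k$ and a derivation of it.
Its $k-1$ cuts have different signatures, since otherwise Proposition~\ref{prop:splice} would give a longer stable model.
So $(2N+1)^{2N}\ge k-1$, and $N=\Omega(\log k/\log\log k)$.

\emph{Construction.}
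We may assume that $P$ is flat, has $N$ atoms, and that its window rules use past operators with numerals $n\ge2$.
Replace each window rule $b\leftarrow M_na$ by the constraint $\bot\leftarrow\neg b\wedge\neg\neg M_na$ and the following rules.
They use fresh atoms $g_i,z_i$ for $1\le i\le N+2$, where $g_i$ is guessed:
\begin{align*}
M=\DP:&& z_i&\leftarrow(g_i\wedge a)\vee(\neg g_i\wedge\Pv z_i), & b&\leftarrow z_i\wedge\neg\neg\DP_n\,g_i;\\
M=\BP:&& z_i&\leftarrow a\wedge(g_i\vee\Pv z_i), & b&\leftarrow z_i\wedge\neg\DP_{n-1}(g_i\wedge\Pv\top).
\end{align*}
The resulting program $P'$ has size $O(|P|^2)$ and no active operator.
Propositions~\ref{prop:flat} and~\ref{prop:timer} translate it within the claimed size, and their constructions take polynomial time.
It remains to show that $P'$ is faithful to~$P$.

\emph{Soundness.}
Let $o$ be the last time $\le u$ at which $g_i$ holds.
The instance $(z_i,u)$ is derivable exactly when $o$ exists and we have derived $(a,o)$, if $M=\DP$, or all of $(a,o),\dots,(a,u)$, if $M=\BP$.
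The second conjunct in the rule for $b$ then says
\begin{equation}\label{eq:origin}
u-o<n\quad\text{if }M=\DP,\qquad\qquad o=0\ \text{ or }\ o\le u-n+1\quad\text{if }M=\BP .
\end{equation}
So whenever a new rule derives $(b,u)$, the body $M_na$ holds at $u$ on the earlier instances.
A derivation for $P'$ thus restricts to one for~$P$.
The added constraints ensure that the restricted trace is a model of~$P$.

\emph{Completeness.}
Let $\bT\in\SM(P)$.
Build a derivation by always adding a derivable new instance with the least possible time, and fix a rule that derives it.
Fix a time $t$.
Consider the moments at which an instance with time $>t$ is about to be added, and let $D$ be the set derived so far.
We claim that, over all these moments, the restriction of $D$ to the times $\le t$ takes at most $N+1$ values.

At such a moment, nothing new is derivable at a time $\le t$.
Derivability at these times depends only on the part of $D$ at times $\le t+1$, since all window rules look into the past.
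Hence nothing is added at a time $\le t$ until something has been added at time $t+1$.
This happens at most $N$ times, which proves the claim.

Now fix a window rule and an instance $(b,u)$ derived by it from~$D$.
If $M=\DP$, let the \emph{origin} of $(b,u)$ be the greatest $o\le u$ with $(a,o)\in D$.
If $M=\BP$, let it be the least $o$ with $(a,o),\dots,(a,u)\in D$.
In both cases \eqref{eq:origin} holds.
If $o\le t<u$, then $o$ is determined by the restriction of $D$ to the times $\le t$.
By the claim, at most $N+1$ origins $o\le t$ belong to instances with time $>t$.

For each origin $o$, let $J_o$ be the interval from $o$ to the latest time of an instance with that origin.
A time $t$ lies in at most $N+1$ intervals $J_o$ with $o<t$, and so in at most $N+2$ intervals altogether.
Color the intervals greedily from left to right with $N+2$ colors, so that intervals of the same color are disjoint.
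Let $g_i$ hold at the origins of color~$i$, and add the instances of $z_i$ that follow from these and~$\bT$.
Do this for every window rule.
The result is a model of $P'$, because each new body for $b$ implies~$M_na$.
If $(b,u)$ has an origin $o$ of color $i$, then $o$ is the last time $\le u$ at which $g_i$ holds.
So the new rules derive $(b,u)$ from the instances preceding it.
By induction along the derivation, the model is stable.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:eq}}
Outside the constraint, only markers are negated.
So the least closed set is the only candidate for a stable model, and it is one iff it satisfies~\eqref{eq:goal}.
Because of $\at{pre}$ and $\at{suc}$, different segments do not interact.
Consider one segment, with rows $x,y\in\Sigma^d$.

At offset $i$, the past window of length $k=d+1$ covers offsets $i,\dots,d$ of the previous cell and otherwise lies in the current cell.
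The future window covers offsets $1,\dots,i$ of the next cell and otherwise lies in the current cell.
The parity atoms mask the current cell.
Hence, with a diamond, rule~\eqref{eq:move} derives lane $p$ iff the neighboring cell has some lane $\ge p$.
With a box, it derives lane $p$ iff that cell has all lanes $\le p$.
In both cases, it copies any set of lanes $\{1,\dots,p\}$, with $0\le p\le d$, exactly.

Suppose $x=y$.
We show by induction on $p$ that $l$ is derived on lanes $1,\dots,p$ of all left cells.
This is trivial for $p=0$.
Given the claim for $p-1$, rule~\eqref{eq:turn} derives $r_{x_p}$ on lanes $1,\dots,p$ of the $p$-th left cell.
These lanes are copied to the $p$-th right cell.
As $y_p=x_p$, that cell derives $l$ on lanes $1,\dots,p$, and they are copied to all left cells.
For $p=d$, the last cell obtains $l$ on all lanes, so \eqref{eq:goal} holds.

Suppose instead that $x$ and $y$ first differ at position~$p$.
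In every cell of the segment, put $r_{x_p}$ on lanes $1,\dots,p$, and put $l$ and all other $r_\sigma$ on lanes $1,\dots,p-1$.
This set is closed under~\eqref{eq:move}.
Rule~\eqref{eq:turn} applies in the $q$-th left cell only if $q\le p$.
It applies in the $q$-th right cell only if $q<p$, because $y_p\ne x_p$.
In neither case does it add anything.
So the least closed set lacks $l$ on lane $d$, and \eqref{eq:goal} fails.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:twoway}, item 1}
Take $m$ copies of $\mathrm{Eq}_k$ over disjoint atoms, with $|\Sigma|=2$.
By Proposition~\ref{prop:flat}, it suffices to consider a local translation, say with $N$ atoms.
For each tuple $x\in(\Sigma^d)^m$, Proposition~\ref{prop:eq} gives a stable model of the translation that consists of one segment with $x$ in both rows.
Fix a derivation of it, and consider the cut between the rows.
If two different tuples $x,x'$ had the same signature, splicing would give a stable model with left rows $x$ and right rows~$x'$.
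This contradicts Proposition~\ref{prop:eq}.
So $(2N+1)^{2N}\ge2^{m(k-1)}$, and $N=\Omega(km/\log(km))$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:twoway}, item 2}
All constants in this proof may depend on~$s$.
We may assume that the program $P$ is flat.
Choose the least $E=2^w$ with $Ew\ge k$.
Then $E=O(k/\log k)$, and numbers of magnitude $O(k)$ fit into a word.
For traces shorter than $E$, replace each numeral $n$ by $\min(n,E)$ and apply Proposition~\ref{prop:flat}.
The set of all models of $P$ has cost $O(E)$: guess the values of the bodies $M_na$, check them and the window constraints by Proposition~\ref{prop:timer}, and check the rules by a circuit.
It remains to give a verifier for the existence of a derivation of~$\bT$.

\emph{Interfaces.}
Let $p$ be a cut between two blocks.
Each window rule with body $M_na$ has $n$ formal \emph{terms} at this cut.
They are $(M_ia,p-1)$ for $1\le i\le n$ if $M$ is a past operator, and $(M_ia,p)$ for $1\le i\le n$ otherwise.
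A term is \emph{located} in the block that contains its time.
The \emph{interface} at $p$ consists of these terms and all possible instances at times $p-1$ and~$p$.
The \emph{elements} of a block are its possible instances and the members of its adjacent interfaces.
Consecutive blocks share exactly the interface between them, and other blocks share nothing.

For $t$ in a block and $i\le n$, we split $(M_ia,t)$ into \emph{parts}.
These are the instances of $a$ that lie both in the window and in the block and, if the window passes over an adjacent cut, the term at that cut which covers the rest of the window.
The formula is the disjunction of its parts if $M$ is a diamond, and their conjunction if $M$ is a box.
Accordingly, in a list of elements, it is \emph{ready} at a position if some, respectively all, of its parts occur earlier.

A \emph{schedule} of a block is a list of distinct elements with the following properties.
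\begin{enumerate}
\item[(S1)] An instance is listed iff it belongs to~$\bT$.
\item[(S2)] Each listed instance with time in the block is the head of a local rule whose body holds on the earlier instances, or of a window rule whose body is ready.
\item[(S3)] Each listed term located in the block is ready at its own position.
\item[(S4)] For each window rule and adjacent cut, the indices $i$ of the listed terms form a prefix of $n,n-1,\dots,1$ for a diamond, and of $1,2,\dots,n$ for a box, in this order.
\end{enumerate}

We claim that $\bT$ has a derivation iff the blocks have schedules that agree on the interfaces.
Given such schedules, amalgamate them.
By (S3) and induction along the resulting order, each listed term holds on the instances that precede it.
By (S1) and (S2), the instances then form a derivation.

Conversely, take a derivation.
Insert each term that is true in $\bT$ directly after the instance with which it first becomes true.
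Terms of the same rule inserted at the same place are ordered by their cuts, increasingly for past and decreasingly for future operators, and within one cut as in~(S4).
Now (S4) holds, since a diamond implies the diamonds with larger index and a box implies the boxes with smaller index.
When a term becomes true, the parts it needs are already true, and our tie-breaking puts them first.
This gives (S3).
The parts needed by a window rule become true before its head is derived, which gives~(S2).
Restricting the list to each block proves the claim.

\emph{Encoding.}
By (S4), the index of a listed term is determined by the number of earlier terms of the same rule and cut.
So the restriction of a schedule to an interface is a string of length $O(k)$ over a constant alphabet, with one letter per window rule and one per instance of the interface.
We store it in $Z_j$, with $w$ letters per word, using $O(E)$ words.

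The table $Y_j$ stores the whole schedule as a string $S$ in the same way.
It uses separate letters for the two interfaces and a blank for each other instance.
It also stores:
\begin{itemize}
\item for each word of $S$, the number of earlier occurrences of each letter;
\item for each of the $O(E)$ possible instances, its position in $S$, or $\infty$ if it is not listed;
\item for each window body $M_na$, the minima (for a diamond) or maxima (for a box) of the positions of the instances of $a$ over all prefixes and suffixes of the block;
\item the same extrema over all prefixes and suffixes of the pieces obtained by cutting the block every $n$ points, starting from the left for past and from the right for future operators.
\end{itemize}
These take $O(E)$ words.

\emph{Verification.}
The verifier scans $S$ word by word.
It checks the letter counts, and that no letter occurs more often than there are elements for it to name.
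It projects each word to the letters of either interface and compares the result with the next letters of $Z_{j-1}$ or~$Z_j$, checking at the end that these strings are exhausted.
Each word takes $O(1)$ steps.
It then checks (S1), that each finite stored position holds the appropriate letter, and each stored extremum against its neighbor.
Instances that point to the same blank may be ordered arbitrarily, and unused blanks ignored, since premises are always required to be strictly earlier.

From the stored counts and one word of $S$, the verifier can tell in $O(1)$ steps whether a given term occurs before a given position.
The intersection of a window of length $n$ with the block is a union of at most two of the stored prefixes and suffixes.
So (S2) takes $O(1)$ steps per instance.

Let $L<2E$ be the length of the block.
A term located in the block with index $i\le L$ has only instances as parts, and they form a prefix or suffix of the block.
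Condition (S3) says that the term does not occur before the corresponding stored extremum.
This takes $O(1)$ steps for each of these $O(E)$ terms.

For $i>L$, the parts are all instances of $a$ in the block and the term with index $i-L$ at the opposite cut, if that cut exists.
Whether (S3) holds at such a letter of $S$ depends only on its position, the letter counts before it, the numbers $n$ and $L$, the existence of the cut, and the extremum over the whole block.
A circuit of size polynomial in $w$ therefore checks all $w$ letters of a word at once, and a second scan of $S$ completes the verification.
The total number of steps is $O(E)$, so Proposition~\ref{prop:verifier} applies.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:complexity}}
For a local program, guess a trace from left to right, keeping three consecutive states and a linear order on their instances.
Check that consecutive orders agree, and that at each time the rules are satisfied and each instance is derived from earlier ones.
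By amalgamation, this nondeterministic procedure succeeds iff a stable model exists, and it uses polynomial space.
The upper bounds now follow from Theorem~\ref{thm:oneway}, Proposition~\ref{prop:flat} and Savitch's theorem.

Satisfiability of a linear temporal formula $\psi$ on finite traces is \textsc{PSpace}-hard~\cite{degiacomo13}.
It reduces to our problem by guessing all atoms and adding $\bot\leftarrow\Ini\wedge\neg\psi$.

For \textsc{ExpSpace}-hardness, we use the following \textsc{ExpSpace}-complete tiling problem~\cite{boas97}.
The input consists of a set $\Sigma$ of tiles, horizontal and vertical compatibility relations, an initial and a final tile, and a number $n\ge2$ in unary.
The question is whether some rectangle of width $2^n$ has a compatible tiling that starts with the initial tile and ends with the final one.

Put $d=2^n$ and $k=d+1$.
Two $n$-bit counters divide the trace into complete cells and rows.
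Flags give the parity of a row and tell whether it is the first or the last.
Each cell guesses its own tile and, except in the last row, a vertically compatible prediction for the tile in the same column of the next row.
Local constraints check horizontal compatibility and the initial and final tiles.
Add two copies of $\mathrm{Eq}_k$, built from operators in~$\mathcal O$.
The segments of the first are the existing pairs of rows $(1,2),(3,4),\dots$, and those of the second are $(2,3),(4,5),\dots$.
The letter of a cell is its prediction in a left row and its own tile in a right row.
All markers are fixed from the counters, flags and tiles by circuits of polynomial size.
By Proposition~\ref{prop:eq}, such a guess extends to a stable model iff all predictions are correct.
Hence a stable model exists iff a tiling does.
Since $k$ has $n+1$ bits, the reduction takes polynomial time.
\end{proofof}

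\end{document}
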